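# Three on-line estimation theorems by freezing the signal

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give short proofs of the three risk bounds for on-line estimators presented in Khasminskii (2004). Two concern stable linear filters for a function of any Hölder smoothness $\beta>0$, observed in Gaussian white noise or in regression with equidistant design. The third concerns a nonlinear filter for a signal of smoothness $\alpha\le1$ in the drift of a diffusion, when the derivative of the drift in the signal is bounded away from zero and infinity. The bounds hold outside an initial layer, for bounded initial data. In each case we fix the time of estimation and compare the whole earlier path of the filter with the Taylor polynomial of the signal at that time. No smoothing of the signal and no integration or summation by parts is then needed.

*MSC:* 62G05, 62G08, 62M05.

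*Keywords:* on-line estimation, tracking filter, Hölder class, Taylor polynomial.

## 1 Tracking a signal in Gaussian white noise

Let $W$ be a standard Wiener process, let $0<\varepsilon\le1$, and suppose that we observe

$$dX(t)=S(t)\,dt+\varepsilon\,dW(t),\qquad 0\le t\le1. \tag{1.1}$$

The signal belongs to the Hölder class $\Sigma(\beta,L)$, where $\beta=k+\alpha$, $k\ge0$ is an integer and $0<\alpha\le1$. That is, $S$ has $k$ derivatives and $|S^{(k)}(t)-S^{(k)}(s)|\le L|t-s|^\alpha$. Put

$$h=\varepsilon^{2/(2\beta+1)}.$$

Ibragimov and Khasminskii (1980, 1981) showed that the best rate of estimation of $S^{(j)}$ in this class is $h^{\beta-j}$. Chow, Khasminskii and Liptser (1997) attained it on-line with the filter

$$d\widehat S^{(j)}(t)=\widehat S^{(j+1)}(t)\,dt+\frac{q_j}{h^{j+1}}\big(dX(t)-\widehat S^{(0)}(t)\,dt\big),\qquad j=0,\dots,k, \tag{1.2}$$

where $\widehat S^{(k+1)}\equiv0$ and the initial values are nonrandom. The gain $q=(q_0,\dots,q_k)^\top$ is called *stable* if every root of

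$$p_k(\lambda)=\lambda^{k+1}+q_0\lambda^k+\dots+q_k$$

has negative real part. Multiple roots are allowed.

Their theorem, its regression counterpart and a nonlinear version are Theorems 1.1, 2.1 and 3.1 of Khasminskii (2004), and we keep this numbering. That paper proves the third theorem in full and the second for $\beta=1$. We prove all three.

The usual starting point is the equation for the running error $\widehat S^{(j)}(s)-S^{(j)}(s)$. It contains the term $dS^{(k)}(s)$, which is awkward because $S^{(k)}$ need not have bounded variation when $\alpha<1$. We subtract a fixed polynomial instead of $S$, so this term never appears.

Below, $C$ and $c$ are positive constants that may change from line to line. They depend on the fixed parameters of the theorem at hand, but not on the signal, the time, $\varepsilon$ or the sample size.

**Theorem 1.1** *Let $q$ be stable and $B>0$. There are constants $C_1,C$ such that, whenever $S\in\Sigma(\beta,L)$ and $|\widehat S^{(j)}(0)-S^{(j)}(0)|\le B$ for $j=0,\dots,k$,*

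$$\sum_{j=0}^kE\left[\frac{\widehat S^{(j)}(t)-S^{(j)}(t)}{\varepsilon^{2(\beta-j)/(2\beta+1)}}\right]^2\le C\qquad\text{for }\ C_1\varepsilon^{2/(2\beta+1)}\log(1/\varepsilon)\le t\le1. \tag{1.3}$$

*Proof.* Define a matrix $A$ by $(Ay)_j=y_{j+1}-q_jy_0$, $j=0,\dots,k$, with $y_{k+1}=0$. It is a companion matrix of $p_k$, so $\|e^{uA}\|\le Ce^{-cu}$ for $u\ge0$.

Fix $t$, and let $P$ be the Taylor polynomial of $S$ of degree $k$ at $t$. By Taylor's formula,

$$|S^{(j)}(s)-P^{(j)}(s)|\le L|t-s|^{\beta-j},\qquad j=0,\dots,k. \tag{1.4}$$

For $0\le s\le t$ put $Y_j(s)=h^j\big(\widehat S^{(j)}(s)-P^{(j)}(s)\big)$. By (1.4), $|Y_j(0)|\le B+L$ and the left side of (1.3) equals $h^{-2\beta}E|Y(t)|^2$. Since $P^{(k+1)}=0$, equations (1.1) and (1.2) give

$$dY=h^{-1}AY\,ds+h^{-1}q\,\big[(S-P)\,ds+\varepsilon\,dW\big].$$

Therefore

$$Y(t)=e^{tA/h}Y(0)+\frac1h\int_0^te^{(t-s)A/h}q\,(S-P)(s)\,ds+\frac\varepsilon h\int_0^te^{(t-s)A/h}q\,dW(s).$$

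By (1.4), the middle term has norm at most $Ch^\beta\int_0^\infty e^{-cu}u^\beta\,du$. By the Itô isometry, the last term has mean square at most $C\varepsilon^2/h=Ch^{2\beta}$. Thus

$$E|Y(t)|^2\le C\big(e^{-2ct/h}+h^{2\beta}\big).$$

If $t\ge c^{-1}h\log(1/\varepsilon)$, then $e^{-2ct/h}\le\varepsilon^2\le h^{2\beta}$. □

**Remark 1.2** *The bound $B$ makes explicit the "bounded initial conditions" of the original statement. Such a bound is necessary. Adding a constant $M$ to $S$ preserves the class, and for fixed initial values of the filter it changes $Y(t)$ by $-Me^{tA/h}e_0$, where $e_0=(1,0,\dots,0)^\top$.*

**Remark 1.3** *Comparison with a Taylor polynomial is the classical way to bound the bias of kernel and local polynomial estimators; see Stone (1980) and Tsybakov (2009, Chapter 1). It is also classical that filters of this kind follow polynomials without steady-state error; see Morrison (1969). The rescaling by powers of $h$ and the matrix $A$ come from Chow et al. (1997).*

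## 2 Tracking a regression function

Now let $t_i=i/n$ and

$$X_i=f(t_i)+\sigma(t_i)\xi_i,\qquad i=1,\dots,n. \tag{2.1}$$

Here $f\in\Sigma(\beta,L)$, the function $\sigma$ is bounded, and the $\xi_i$ are i.i.d. with mean $0$ and variance $1$. Khasminskii and Liptser (2002) introduced the estimator

$$\widehat f^{(j)}(t_i)=\widehat f^{(j)}(t_{i-1})+\frac1n\widehat f^{(j+1)}(t_{i-1})+\frac{q_j}{n^{(2\beta-j)/(2\beta+1)}}\big(X_i-\widehat f^{(0)}(t_{i-1})\big), \tag{2.2}$$

where $j=0,\dots,k$, $\widehat f^{(k+1)}\equiv0$, and the initial values are nonrandom. They proved the following result.

**Theorem 2.1** *Let $q$ be stable and $B>0$. There are constants $C_1,C$ such that, whenever $f\in\Sigma(\beta,L)$ and $|f^{(j)}(0)|\le B$, $|\widehat f^{(j)}(0)|\le B$ for $j=0,\dots,k$,*

$$\sum_{j=0}^kn^{\frac{2(\beta-j)}{2\beta+1}}E\big(\widehat f^{(j)}(t_\ell)-f^{(j)}(t_\ell)\big)^2\le C\qquad\text{for }\ C_1n^{-\frac1{2\beta+1}}\log n\le t_\ell\le1. \tag{2.3}$$

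*Proof.* In this section put

$$h=n^{-1/(2\beta+1)},\qquad \theta=\frac1{nh}=h^{2\beta},\qquad G=I+\theta A.$$

The coefficient of the last bracket in (2.2) is then $\theta q_jh^{-j}$. We first check that

$$\|G^m\|\le Ce^{-c\theta m},\qquad 0\le m\le n. \tag{2.4}$$

Use Lyapunov's norm $|y|_*^2=\int_0^\infty|e^{uA}y|^2\,du$, whose inner product satisfies $2\langle Ay,y\rangle_*=-|y|^2$. All norms on $\mathbb R^{k+1}$ are equivalent, so for small $\theta$

$$|Gy|_*^2=|y|_*^2-\theta|y|^2+\theta^2|Ay|_*^2\le(1-2c\theta)|y|_*^2.$$

This proves (2.4) for all but finitely many $n$. Enlarging $C$ covers the rest.

Fix $\ell$, let $P$ be the Taylor polynomial of $f$ of degree $k$ at $t_\ell$, and put

$$Y_j(i)=h^j\big(\widehat f^{(j)}(t_i)-P^{(j)}(t_i)\big).$$

The left side of (2.3) is $h^{-2\beta}E|Y(\ell)|^2$. The assumptions bound $f,\dots,f^{(k)}$ on $[0,1]$, and hence also $P$ and all its derivatives. In particular, $|Y(0)|\le C$ and

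$$f(t_i)-P(t_{i-1})=(f-P)(t_i)+O(n^{-1}),$$

$$P^{(j)}(t_i)=P^{(j)}(t_{i-1})+n^{-1}P^{(j+1)}(t_{i-1})+O(n^{-2}).$$

Subtract the second relation from (2.2), multiply by $h^j$, and use the first. Since $n^{-2}\le\theta/n$, we obtain

$$Y(i)=GY(i-1)+\theta r_i+\theta q\,\sigma(t_i)\xi_i,\qquad r_i=q\,(f-P)(t_i)+O(n^{-1}),$$

with $r_i$ nonrandom. Iteration gives

$$Y(\ell)=G^\ell Y(0)+\theta\sum_{i=1}^\ell G^{\ell-i}r_i+\theta\sum_{i=1}^\ell G^{\ell-i}q\,\sigma(t_i)\xi_i. \tag{2.5}$$

Write $m=\ell-i$, so that $t_\ell-t_i=h\theta m$. By (1.4) and $n^{-1}\le h^\beta$, we have $|r_i|\le Ch^\beta(1+(\theta m)^\beta)$. By (2.4), the middle term of (2.5) therefore has norm at most

$$Ch^\beta\,\theta\sum_{m\ge0}e^{-c\theta m}\big(1+(\theta m)^\beta\big)\le Ch^\beta\,\theta\sum_{m\ge0}e^{-c\theta m/2}\le Ch^\beta.$$

The last term has mean square at most $C\theta^2\sum_{m\ge0}e^{-2c\theta m}\le C\theta=Ch^{2\beta}$. Since $\theta\ell=t_\ell/h$,

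$$E|Y(\ell)|^2\le C\big(e^{-2ct_\ell/h}+h^{2\beta}\big).$$

If $t_\ell\ge c^{-1}h\log n$, then $e^{-2ct_\ell/h}\le n^{-2}\le h^{2\beta}$. □

**Remark 2.2** *For $k\ge1$, "bounded initial conditions" has to cover the initial data of $f$ as well as the initial errors. Indeed, for $f(t)=Mt$ and exact initial values, $EY(\ell)=(M/n)(I-G^\ell)e_0$. For any fixed large $n$ and $\ell\ge1$, this is unbounded in $M$.*

**Remark 2.3** *The estimate (2.4), reproved above, goes back to Khasminskii and Liptser (2002). Goldentayer and Liptser (2002) quote Theorem 2.1 with the additional assumption that the roots of $p_k$ are distinct. Our proof does not need it.*

## 3 Tracking a signal in the drift of a diffusion

Suppose that the observed process solves

$$dX(t)=F(t,X(t),S(t))\,dt+\varepsilon\sigma(t,X(t))\,dw(t),\qquad X(0)=x_0,\quad 0\le t\le T, \tag{3.1}$$

where $w$ is a standard Wiener process and $0<\varepsilon\le1$. The assumptions are those of Khasminskii (2004), who reports joint work with Golubev.

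**A1.** $F$ and $\sigma$ are Lipschitz, and $\sigma$ is bounded.

**A2.** $|S(t)-S(s)|\le L|t-s|^\alpha$, where $0<\alpha\le1$.

**A3.** The derivative $F'_S=\partial F/\partial S$ satisfies $0<m_1\le|F'_S(t,x,S)|\le m_2$ everywhere.

The estimator is defined by

$$dS_\varepsilon(t)=\frac{dX(t)-F(t,X(t),S_\varepsilon(t))\,dt}{\gamma\,F'_S(t,X(t),S_\varepsilon(t))},\qquad S_\varepsilon(0)=S_\circ, \tag{3.2}$$

with $\gamma>0$ and $S_\circ$ nonrandom. As in the original theorem, a solution of (3.2) is taken as given. The result applies to every continuous adapted solution. Put $a=m_1/m_2$ and $b=\sup|\sigma|/m_1$.

**Theorem 3.1** *Under A1–A3, for all $\gamma>0$ and $0\le t\le T$,*

$$E|S_\varepsilon(t)-S(t)|^2\le e^{-at/\gamma}|S_\circ-S(t)|^2+\frac{2L^2\gamma^{2\alpha}}{a^{2\alpha+2}}+\frac{b^2\varepsilon^2}{a\gamma}. \tag{3.3}$$

*In particular, if $\gamma=\kappa\varepsilon^{2/(2\alpha+1)}$ with any fixed $\kappa>0$, and $|S_\circ-S(0)|\le B$, then*

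$$E|S_\varepsilon(t)-S(t)|^2\le C\varepsilon^{\frac{4\alpha}{2\alpha+1}}\qquad\text{for }\ \frac{2\kappa}a\,\varepsilon^{\frac2{2\alpha+1}}\log(1/\varepsilon)\le t\le T. \tag{3.4}$$

*Proof.* Fix $t$. The Taylor polynomial is now the constant $S(t)$, so put

$$Y(s)=S_\varepsilon(s)-S(t),\qquad R(s)=S(s)-S(t).$$

A derivative that never vanishes has constant sign, by Darboux's theorem. Hence the ratio of two values of $F'_S(s,x,\cdot)$ lies in $[a,1/a]$. Substituting (3.1) into (3.2) and applying the mean value theorem, we get

$$dY=\frac{\rho(s)}\gamma(R-Y)\,ds+\frac\varepsilon\gamma\,\eta(s)\,dw,\qquad a\le\rho(s)\le\frac1a,\quad|\eta(s)|\le b.$$

Since $2\rho Y(R-Y)\le\rho(R^2-Y^2)\le R^2/a-aY^2$, Itô's formula yields

$$d\big(e^{as/\gamma}Y^2\big)\le e^{as/\gamma}\Big(\frac{R^2}{a\gamma}+\frac{b^2\varepsilon^2}{\gamma^2}\Big)ds+dN,$$

where $N$ is a continuous local martingale with $N(0)=0$. Integrate up to $t$ and take expectations, removing $N$ by localization and Fatou's lemma. With $u=t-s$ and $|R(s)|\le Lu^\alpha$, this gives

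$$EY(t)^2\le e^{-at/\gamma}Y(0)^2+\int_0^\infty e^{-au/\gamma}\Big(\frac{L^2u^{2\alpha}}{a\gamma}+\frac{b^2\varepsilon^2}{\gamma^2}\Big)du.$$

Evaluating the integral and using $\Gamma(2\alpha+1)\le2$ proves (3.3).

For the stated $\gamma$, the last two terms of (3.3) are constant multiples of $\varepsilon^{4\alpha/(2\alpha+1)}$. For $t$ as in (3.4), the first is at most $(B+LT^\alpha)^2\varepsilon^2$, and $\varepsilon^2\le\varepsilon^{4\alpha/(2\alpha+1)}$. □

**Remark 3.2** *Applying Itô's formula to a squared error follows Khasminskii (2004). There the error is measured from a mollified signal $S_\delta$. That requires bounds on $S_\delta-S$ and $S'_\delta$, estimates of the two cross terms they produce, a choice of $\delta$, and a final passage from $S_\delta$ back to $S$. With the constant $S(t)$ in place of $S_\delta$, none of these steps is needed, and the constants come out explicitly.*

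## 4 Concluding remark

The running error is easy to handle when $S^{(k)}$ is Lipschitz. This is the case treated for $\beta=1$ in Khasminskii (2004, Section 2), and for integer $\beta$ in Goldentayer and Liptser (2002) and Goldentayer, Klebaner and Liptser (2004, Appendix B). For $\alpha<1$, bounding the increments of $f^{(k)}$ one at a time gives a bias of order $h^\beta\theta^{\alpha-1}$ instead of $h^\beta$, so a further device is required. Freezing the signal treats all $\alpha$ alike, because the Hölder condition enters only through the remainder (1.4), integrated against an exponential.

A related idea for first-order recursions in discrete time appears in Belitser and Serra (2013), who control the tracking error by the oscillation of the target over a window. The full texts of Chow et al. (1997) and Khasminskii and Liptser (2002) were not available to us, and what we say about their methods rests on the later accounts cited above.
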